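\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On Lower Bounds for Abstract Spectral Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schwenninger--de Vries bound the norm of a functional calculus in terms of a remainder and the distance from the symmetrized calculus to the scalar functionals. We show that, for the conjugate Cauchy transform on a smoothly bounded convex domain and any distance bound $d\geq2$, the optimal remainder is comparable to the analytic configuration constant of the domain, and tends to it as $d\to\infty$. In particular, disks are the only such domains on which distance at most $2$ implies the spectral constant $2$. We also attain equality in their bound, realize $1+\sqrt2$ as a limit on non-convex Jordan domains, and disprove an inequality they raised as a route to Crouzeix's conjecture.
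\end{abstract}
\maketitle

\section{Introduction}

Let $\Omega\subset\C$ be a Jordan domain with smooth boundary $\Omega^{\partial}$ and $M$ a square matrix with eigenvalues in $\Omega$. Write $A(\Omega)$ for the algebra of holomorphic functions on $\Omega$ that extend continuously to the closure. The smallest \textit{spectral constant} for $M$ on $\Omega$ is the norm of the \textit{functional calculus} $\gamma(f):=f(M)$ on $A(\Omega)$. Many bounds for this norm pass through the \textit{conjugate Cauchy transform} and the symmetrized calculus,
\begin{align*}
\Phi(f)(z):=\frac{1}{2\pi i}\int_{\Omega^{\partial}}\frac{f(\sigma)^{*}}{\sigma-z}\dd\sigma,\qquad \gamma_{\Phi}(f):=\gamma(f)+\gamma(\Phi(f))^{*}.
\end{align*}

Schwenninger--de Vries \cite{SV24} observed that it suffices to control $\gamma_\Phi$ modulo scalar functionals, that is, to control
\begin{align*}
\delta(\gamma):=\inf_{\omega\in A(\Omega)'}\|\gamma_{\Phi}-\omega\|.
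\end{align*}
A function $f_0$ and a vector $x_0$, both of norm one, form an \textit{extremal pair} if $\|\gamma(f_0)x_0\|=\|\gamma\|$. We call
\begin{align*}
m(f_0,x_0):=\langle\gamma(\Phi(f_0)f_0)x_0,x_0\rangle
\end{align*}
the \textit{remainder} of the pair. If $\|\gamma\|>1$, then \cite[Theorem 5]{SV24} gives
\begin{align}\label{SV}
\|\gamma\|\leq K\big(\delta(\gamma),|m(f_0,x_0)|\big),\qquad K(d,t):=\frac d2+\sqrt{\frac{d^2}{4}+t}.
\end{align}
On a disk the remainder vanishes, and \eqref{SV} leads to von Neumann's inequality and to the constant $2$ of Okubo--Ando \cite{OA75}; see also \cite[Theorem 4.1]{COR23} and \cite{HM26}. If $\Omega$ is convex and contains the numerical range $W(M)$, then $\delta(\gamma)\leq2$ and the remainder has modulus at most $1$, which gives the constant $1+\sqrt2$ of Crouzeix--Palencia \cite{CP17}. Malman--Mashreghi--O'Loughlin--Ransford \cite{MMOR25} refined this to $1+\sqrt{1+a_\Omega}$, where
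\begin{align*}
a_\Omega:=\sup_{\|f\|\leq1}\ \inf_{\lambda\in\C}\|\Phi(f)-\lambda\|
\end{align*}
is the \textit{analytic configuration constant}. For convex $\Omega$ they proved that $a_\Omega<1$, and that $a_\Omega=0$ only for disks.

Recent progress might suggest that the remainder is superfluous. Jin \cite{Jin26} and Lorist--Schwenninger \cite{LS26} proved Crouzeix's conjecture, and $\|\gamma_\Phi\|\leq2$ is now known to imply $\|\gamma\|\leq2$ for every unital bounded antilinear $\Phi$, see \cite{LS26,BOV26}. Caldwell--Greenbaum--Li \cite{CGL18} derived an upper bound $L$ for $\delta(\gamma)$ from the smallest eigenvalue of the double-layer potential, and $\|\gamma\|\leq L$ is now known whenever $L\geq2$, see \cite[Theorem 1]{CG26}. The examples we know of in the opposite direction do not involve the Cauchy transform. That of Ransford--Schwenninger \cite{RS18}, which gives equality in the abstract form of \eqref{SV}, uses a different, non-unital map on a disconnected set. That of \AA hag--Czy\.z--Virtanen \cite[Theorem 1.3]{ACV26} uses a noncommutative algebra.

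In this article we show that the remainder is needed for the Cauchy transform itself, and we determine its size on convex domains. For $d\geq1$ put
\begin{align*}
\kappa_\Omega(d):=\sup\{\|\gamma\|:\delta(\gamma)\leq d\},\qquad \rho_\Omega(d):=\kappa_\Omega(d)\big(\kappa_\Omega(d)-d\big),
\end{align*}
where the supremum runs over matrices of all sizes with eigenvalues in $\Omega$. Since $\kappa=K(d,t)$ solves $\kappa-t/\kappa=d$, the number $\rho_\Omega(d)$ is the optimal remainder under the hypothesis $\delta(\gamma)\leq d$. Our main result, Theorem \ref{main}, provides an absolute constant $c>0$ such that
\begin{align*}
\max\Big\{c,\ 1-\frac{140\,a_\Omega}{\sqrt d}\Big\}\,a_\Omega\leq\rho_\Omega(d)\leq a_\Omega
\end{align*}
for every smoothly bounded convex $\Omega$ and every $d\geq2$. Thus $\kappa_\Omega(2)-2$ is comparable to $a_\Omega$, and under the hypothesis $\delta(\gamma)\leq2$ the constant $1+\sqrt{1+a_\Omega}$ is optimal up to $O(a_\Omega^2)$. In particular, neither $\|\gamma_\Phi\|$ nor $L$ can be replaced by $\delta(\gamma)$ in the results just quoted.

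In Section \ref{applications} we obtain equality in \eqref{SV} for explicit $2\times2$ matrices. With $\delta(\gamma)=2$, they give $\|\gamma\|>2.07$ on a convex domain and norms arbitrarily close to $1+\sqrt2$ on non-convex Jordan domains with $a_\Omega<1$. In Section \ref{ranges} we return to convex domains containing $W(M)$. There the remainder takes every value of modulus less than $a_\Omega$. Moreover, the inequality raised in \cite[Remark 13]{SV24} as a route to Crouzeix's conjecture fails already for $2\times2$ matrices.

\section{Main Result}

Throughout, $\Omega$ is a Jordan domain with $C^\infty$ boundary and all matrices have their eigenvalues in $\Omega$. If $v$ denotes the outward unit normal, then for $z\in\Omega^\partial$
\begin{align}\label{kernel}
\Phi(f)(z)=\int_{\Omega^\partial}f(\sigma)^*k(z,\sigma)\,|\mathrm{d}\sigma|,\qquad k(z,\sigma):=\frac1\pi\re\frac{v(\sigma)}{\sigma-z}.
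\end{align}
The kernel $k$ is bounded and has integral $1$ in $\sigma$, and $\Phi\colon A(\Omega)\to A(\Omega)$ is compact. If $\Omega$ is convex, then $k\geq0$ and so $a_\Omega\leq\|\Phi\|=1$. These facts can be found in \cite[Section 2]{SV25}. All our quantities are invariant under maps $z\mapsto\alpha z+\beta$ with $\alpha\neq0$.

A Riemann map $\psi\colon\D\to\Omega$ extends to a diffeomorphism of the closures. We use it to identify $A(\Omega)$ with the disk algebra, whose coordinate function we call $w$. The symbol $\int_\T$ without a measure denotes the mean over the unit circle. For classical facts on Hardy spaces and conformal maps we refer to \cite{Gar07,Pom92}.

We begin with the upper bound, which is contained in \cite{SV24,MMOR25}.

\begin{proposition}\label{upper}
If $\|\gamma\|>1$, then every extremal pair satisfies $|m(f_0,x_0)|\leq a_\Omega$. Consequently, $\rho_\Omega(d)\leq a_\Omega$ for all $d\geq1$.
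\end{proposition}
\begin{proof}
By \cite[Propositions 1 and 3]{SV24} there is a probability measure $\mu$ with $\langle\gamma(f)x_0,x_0\rangle=\int f\dd\mu$ for all $f$ and $\int f_0\dd\mu=0$. Hence $m(f_0,x_0)=\int(\Phi(f_0)-\lambda)f_0\dd\mu$ for every $\lambda\in\C$, which gives the first claim. Extremal pairs exist by \cite[Theorem 2.1]{Cro04}, applied to $\psi^{-1}(M)$ on $\D$. So the second claim follows from \eqref{SV}.
\end{proof}

For the lower bound we reverse this argument: we choose $f_0$ and $\mu$ first and build the matrix afterwards. Let $\mathscr P$ be the convex set of probability measures on $\T$ whose density is a strictly positive trigonometric polynomial. It is weak* dense among all probability measures and norm dense among the absolutely continuous ones. Call $(f_0,\mu)$ \textit{admissible} if $f_0$ is a finite Blaschke product, $\mu\in\mathscr P$ and $\int f_0\dd\mu=0$.

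Our matrices are similar to compressed shifts. Extremal pairs of compressed shifts were studied in \cite{BGG20}, and similarities adapted to an extremal pair also appear in \cite{AO26}.

\begin{proposition}\label{model}
Let $(f_0,\mu)$ be admissible. There are a matrix $N$ with functional calculus $\gamma_1$ and orthonormal vectors $x_0,y_0$ such that $\|\gamma_1\|=1$ and, for all $f\in A(\Omega)$,
\begin{gather*}
\langle\gamma_1(f)x_0,x_0\rangle=\langle\gamma_1(f)y_0,y_0\rangle=\int f\dd\mu,\\
\langle\gamma_1(f)x_0,y_0\rangle=\int ff_0^*\dd\mu,\qquad\langle\gamma_1(f)y_0,x_0\rangle=\int ff_0\dd\mu.
\end{gather*}
If $\Omega$ is convex, then $W(N)\subset\Omega$.

For $\kappa>1$ define $S$ by $Sx_0=\kappa^{-1/2}x_0$, $Sy_0=\kappa^{1/2}y_0$ and $S=1$ on $\{x_0,y_0\}^\perp$. The functional calculus $\gamma$ of $SNS^{-1}$ has norm $\kappa$. Up to unimodular factors its only extremal pair is $(f_0,x_0)$, and the remainder equals $\int\Phi(f_0)f_0\dd\mu$.
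\end{proposition}
\begin{proof}
By the Fej\'er--Riesz theorem the density of $\mu$ is $|p|^2$ for a polynomial $p$, say of degree less than $n$. The finite-dimensional space $H:=H^2\ominus w^nf_0H^2$ contains the orthonormal vectors $x_0:=p$ and $y_0:=f_0p$. Let $\gamma_1(f)$ be the compression to $H$ of multiplication by $f$. This is a contractive unital homomorphism with the stated matrix entries. It is the functional calculus of $N:=\gamma_1(\psi)$, whose eigenvalues are the images under $\psi$ of the zeros of $w^nf_0$. For a unit vector $h\in H$, the number $\langle Nh,h\rangle=\int_\T\psi|h|^2$ is the barycenter of a probability measure with support $\Omega^\partial$. So it lies in $\Omega$ when $\Omega$ is convex.

Since $\|S\|=\|S^{-1}\|=\kappa^{1/2}$ and $\gamma(f_0)x_0=\kappa y_0$, we have $\|\gamma\|=\kappa$. If $(f,x)$ is extremal, then $\|S^{-1}x\|=\kappa^{1/2}$, so $x$ is a multiple of $x_0$. Next, $\|S\gamma_1(f)x_0\|=\kappa^{1/2}$ forces $\gamma_1(f)x_0=\lambda y_0$ with $|\lambda|=1$. Thus $\int ff_0^*\dd\mu=\lambda$, and so $f=\lambda f_0$. Finally, unimodular factors do not affect the remainder, and $\langle\gamma(\cdot)x_0,x_0\rangle=\langle\gamma_1(\cdot)x_0,x_0\rangle$.
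\end{proof}

We say that a sequence $(f_n)$ of finite Blaschke products is \textit{winding} if $f_n$ maps every closed arc of length $2\pi/n$ onto $\T$.

\begin{lemma}\label{winding}
Let $(f_n)$ be winding.
\begin{enumerate}
\item[(a)] For every complex measure $\nu$ on $\T$ with $\|\nu\|\leq1$ there are $\mu_n\in\mathscr P$ with $f_n\mu_n\to\nu$ weak*.
\item[(b)] If $\mu_n\in\mathscr P$ and $\int f_n\dd\mu_n\to0$, then there are admissible pairs $(f_n,\mu_n')$ with $\|\mu_n'-\mu_n\|\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The unit ball of measures is weak* metrizable, and the set of $\nu$ with the stated property is convex and closed. It contains every unimodular multiple $u\delta_\zeta$ of a point mass: choose $\zeta_n\to\zeta$ with $f_n(\zeta_n)=u$ and approximate $\delta_{\zeta_n}$ from $\mathscr P$. By the Krein--Milman theorem it is the whole ball.

(b) The set $\{\int f_n\dd\mu:\mu\in\mathscr P\}$ is convex and dense in the closed unit disk, so it contains $\D$. If $e_n:=\int f_n\dd\mu_n$ is non-zero, choose $\nu_n\in\mathscr P$ with $\int f_n\dd\nu_n=-e_n/(2|e_n|)$ and put $\mu_n':=(\mu_n+2|e_n|\nu_n)/(1+2|e_n|)$. Otherwise put $\mu_n':=\mu_n$.
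\end{proof}

A negative remainder does not by itself make $\delta(\gamma)$ smaller than $\|\gamma\|$, since $\delta(\gamma)$ involves all functions $f$ and not only $f_0$. In the next lemma a fraction $s$ of the mass of $\mu$ is used to control these other functions.

\begin{lemma}\label{choice}
Suppose that $a:=a_\Omega>0$. Let $0<s<1/2$, $\tau:=(1-2s)a$ and $\varepsilon>0$. There is an admissible pair $(f_0,\mu)$ such that, whenever $\|f\|\leq1$,
\begin{align}
\Big|\int\Phi(f)f_0^*\dd\mu\Big|&\leq\tau+\varepsilon,\label{choice1}\\
\re\int\Phi(f)f_0\dd\mu&\leq-\tau+\frac\tau s\Big(1-\re\int ff_0^*\dd\mu\Big)+\varepsilon.\label{choice2}
\end{align}
\end{lemma}
\begin{proof}
By compactness of $\Phi$ and the Hahn--Banach theorem there is a measure $\nu$ with $\|\nu\|=1$ and $\nu(\T)=0$ for which the linear functional
\begin{align*}
\lambda(f):=\Big(\int\Phi(f)\dd\nu\Big)^*
\end{align*}
has norm $a$. By \eqref{kernel}, $\lambda$ is integration against a bounded function. By Carath\'eodory's theorem, every $f$ in the unit ball is a weak* limit in $L^\infty(\T)$ of finite Blaschke products. So there are finite Blaschke products $B_n$ with $\lambda(B_n)\to a$. If $r_n<1$ is close enough to $1$, then
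\begin{align*}
f_n:=B_n\,\frac{w^n+r_n}{1+r_nw^n}
\end{align*}
still satisfies $\lambda(f_n)\to a$, by dominated convergence. The sequence $(f_n)$ is winding, because the argument of $B_n$ is non-decreasing on $\T$.

Represent $\lambda$ by a measure of norm $a$. It is absolutely continuous by the F.\ and M.\ Riesz theorem. Thus $\lambda(f)=a\int fu^*\dd\eta$, where $|u|=1$ and $\eta$ is an absolutely continuous probability measure. Note that
\begin{align*}
\int|f_n-u|^2\dd\eta=2-\frac2a\re\lambda(f_n)\to0.
\end{align*}
The measure $-(1-2s)\nu-su\eta$ has norm at most $1-s$. By Lemma \ref{winding}(a) it is the weak* limit of $(1-s)f_n\nu_n$ for some $\nu_n\in\mathscr P$. Hence $f_n((1-s)\nu_n+s\eta)\to-(1-2s)\nu$, and this limit has total mass zero. Approximating $\eta$ from $\mathscr P$ and using Lemma \ref{winding}(b), we find admissible pairs $(f_n,\mu_n)$ with
\begin{align*}
\|\mu_n-(1-s)\nu_n-s\eta\|\to0,\qquad f_n\mu_n\to-(1-2s)\nu\quad\text{weak*}.
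\end{align*}

As $\Phi$ is compact, the following limits are uniform for $\|f\|\leq1$. First, $\int\Phi(f)f_n^*\dd\mu_n$ tends to $-(1-2s)\int\Phi(f)\dd\nu^*$. This has modulus at most $\tau$, since $\nu^*$ has norm one and annihilates constants. Second,
\begin{align*}
\re\int\Phi(f)f_n\dd\mu_n\to-(1-2s)\re\lambda(f)=-\tau+\tau\int(1-\re fu^*)\dd\eta.
\end{align*}
Since $1-\re ff_n^*\geq0$, we also have, uniformly in $f$,
\begin{align*}
s\int(1-\re fu^*)\dd\eta\leq\int(1-\re ff_n^*)\dd\mu_n+o(1).
\end{align*}
So $(f_n,\mu_n)$ has the required properties for large $n$.
\end{proof}

\begin{proposition}\label{large}
Suppose that $0<a:=a_\Omega\leq1$, $\kappa\geq2$ and $\sqrt\kappa>100a$. Then
\begin{align*}
\inf\{\delta(\gamma):\|\gamma\|=\kappa\}\leq\kappa-\frac1\kappa\Big(a-\frac{140a^2}{\sqrt\kappa}\Big).
\end{align*}
\end{proposition}
\begin{proof}
Put $\theta:=\kappa^{-1/2}$ and $s:=50a\theta$, so that $\tau=a-100a^2\theta$. Given $\varepsilon>0$, take $(f_0,\mu)$ from Lemma \ref{choice} and $\gamma=S\gamma_1(\cdot)S^{-1}$ from Proposition \ref{model}. Let $\omega(f):=(\int\Phi(f)\dd\mu)^*$. For $\|f\|\leq1$ we have
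\begin{align*}
\gamma_\Phi(f)-\omega(f)=\gamma(f)+E,\qquad E:=S^{-1}\gamma_1(g)^*S,
\end{align*}
where $g:=\Phi(f)-\int\Phi(f)\dd\mu$ satisfies $\|g\|\leq2a$. We estimate the real part of $\langle(\gamma(f)+E)x,y\rangle$ for unit vectors $x,y$. Phases can be absorbed into $f$, so we may assume that
\begin{align*}
x=\alpha x_0+x',\qquad y=\beta y_0+y',\qquad\alpha,\beta\geq0,\quad x'\perp x_0,\quad y'\perp y_0.
\end{align*}
Define non-negative numbers $t$, $\Delta$ and $X$ by
\begin{gather*}
t^2:=\|x'\|^2+\|y'\|^2,\qquad\Delta:=\kappa-\re\langle\gamma(f)x,y\rangle,\\
X:=1-\re\int ff_0^*\dd\mu.
\end{gather*}

We first show that $\Delta$ controls $t$ and $X$. Since $\gamma_1(f)$ is a contraction,
\begin{align*}
p(\xi,\zeta)^2:=\|S^{-1}\xi\|^2+\|S\zeta\|^2-2\re\langle\gamma(f)\xi,\zeta\rangle
\end{align*}
defines a seminorm $p$, and $p(\xi,\zeta)^2\leq2\kappa(\|\xi\|^2+\|\zeta\|^2)$. From $\|S^{-1}x\|^2\leq\kappa-(\kappa-1)\|x'\|^2$ and the analogous bound for $Sy$ we get $0\leq p(x,y)^2\leq2\Delta-(\kappa-1)t^2$. Therefore
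\begin{align}\label{tbound}
t^2\leq\frac{2\Delta}{\kappa-1}\leq4\theta^2\Delta.
\end{align}
As $\|x-x_0\|^2+\|y-y_0\|^2\leq2t^2$, it follows that
\begin{align*}
\sqrt{2\kappa X}=p(x_0,y_0)\leq p(x,y)+p(x-x_0,y-y_0)\leq(\sqrt2+4)\sqrt\Delta,
\end{align*}
and so
\begin{align}\label{Xbound}
X\leq15\theta^2\Delta.
\end{align}

Next we estimate $E$. The entry $\langle Ex_0,y_0\rangle=\theta^2(\int\Phi(f)f_0\dd\mu)^*$ has modulus at most $a\theta^2$. Since $1-\alpha\beta\leq t^2$, \eqref{choice2} gives
\begin{align*}
\alpha\beta\re\langle Ex_0,y_0\rangle\leq\theta^2\Big(-\tau+\frac{\tau X}{s}+\varepsilon+at^2\Big).
\end{align*}
Because $\int g\dd\mu=0$, the entries $\langle Ex_0,x_0\rangle$ and $\langle Ey_0,y_0\rangle$ vanish. Hence
\begin{align*}
|\langle Ex_0,y'\rangle|+|\langle Ex',y_0\rangle|\leq2a\theta(\|x'\|+\|y'\|)\leq2\sqrt2\,a\theta t.
\end{align*}
Now split $x'$ along $\C y_0\oplus\{x_0,y_0\}^\perp$ and $y'$ along $\C x_0\oplus\{x_0,y_0\}^\perp$. By \eqref{choice1} we have $|\langle Ey_0,x_0\rangle|\leq\kappa(\tau+\varepsilon)$, and each of the other three blocks of $E$ involved has norm at most $2a\sqrt\kappa$. So
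\begin{align*}
|\langle Ex',y'\rangle|\leq\big(\kappa(\tau+\varepsilon)+6a\sqrt\kappa\big)\frac{t^2}{2}.
\end{align*}

By \eqref{tbound}, \eqref{Xbound} and $\theta^2\leq1/2$,
\begin{gather*}
\Big(\frac{\kappa\tau}{2}+3a\sqrt\kappa+a\theta^2\Big)t^2\leq(\tau+2a\theta^2+12a\theta+4a\theta^4)\Delta\leq(\tau+15a\theta)\Delta,\\
\frac{\theta^2\tau X}{s}\leq\frac{3}{20}\theta\Delta,\qquad2\sqrt2\,a\theta t\leq4\sqrt2\,a\theta^2\sqrt\Delta.
\end{gather*}
Moreover, $1-a\geq\theta(1-a)$ implies
\begin{align*}
1-\tau-15a\theta-\frac{3}{20}\theta\geq\theta\Big(\frac{17}{20}-16a+100a^2\Big)\geq\frac\theta5.
\end{align*}
Adding up, we arrive at
\begin{align*}
\re\langle(\gamma(f)+E)x,y\rangle&\leq\kappa-\tau\theta^2-\frac\theta5\Delta+4\sqrt2\,a\theta^2\sqrt\Delta+(\kappa+1)\varepsilon\\
&\leq\kappa-\theta^2(\tau-40a^2\theta)+(\kappa+1)\varepsilon.
\end{align*}
Since $\tau-40a^2\theta=a-140a^2\theta$ and $\varepsilon$ is arbitrary, the claim follows.
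\end{proof}

For $\kappa$ near $2$, Proposition \ref{large} is useful only if $a_\Omega$ is small. The remaining convex domains will be handled with $2\times2$ matrices. For $0<r<1$ we have
\begin{align}\label{Fr}
F_r(f):=\frac{f(r)-f(-r)}{2r}=\int_\T fw^*p_r,\qquad p_r:=\frac{1-r^4}{|1-r^2w^2|^2},
\end{align}
because $p_r$ is the mean of the Poisson kernels at $\pm r$. In particular, $\|F_r\|=F_r(w)=1$.

\begin{lemma}\label{two}
Let $0<r<1$ and $\kappa>1$, and let $\gamma$ be the functional calculus of
\begin{align*}
M:=\psi(T),\qquad T:=\begin{pmatrix}0&r^2/\kappa\\ \kappa&0\end{pmatrix}.
\end{align*}
Then $\|\gamma\|=\kappa$. Up to unimodular factors the only extremal pair is $(w,e_1)$, and the remainder is $r^2F_r(\Phi(w))$. Furthermore, $\delta(\gamma)=\max\{\|\ell_1\|,\|\ell_2\|\}$, where
\begin{align*}
\ell_1(f)&:=\kappa F_r(f)+\frac{r^2}{\kappa}F_r(\Phi(f))^*,\\
\ell_2(f)&:=\frac{r^2}{\kappa}F_r(f)+\kappa F_r(\Phi(f))^*.
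\end{align*}
\end{lemma}
\begin{proof}
Since $T^2=r^2$, we have $\gamma(f)=\frac12(f(r)+f(-r))+F_r(f)T$. The matrix $S^{-1}TS$ is a contraction for $S:=\operatorname{diag}(\kappa^{-1/2},\kappa^{1/2})$. So the first claims follow as in Proposition \ref{model} from von Neumann's inequality and \eqref{Fr}. The off-diagonal entries of $\gamma_\Phi(f)$ are $\ell_1(f)$ and $\ell_2(f)$, and subtracting $\omega(f)$ does not change them. The diagonal entries coincide, so a suitable $\omega$ removes them.
\end{proof}

Let $\mathscr C$ be the class of Riemann maps onto smoothly bounded convex domains with $\psi(0)=0$ and $\psi'(0)=1$. For $\psi\in\mathscr C$, differentiating the Cauchy integral gives
\begin{align}\label{Lambda}
\Lambda_\psi(f):=\big(\Phi(f)'(0)\big)^*=\int_\T fwU_\psi^*,\qquad U_\psi:=\frac{w^2\psi'}{\psi^2}-1.
\end{align}
The Taylor series of $U_\psi$ starts with $\mathcal S_\psi(0)w^2/6$, where $\mathcal S_\psi$ is the Schwarzian derivative. Thus $\Lambda_\psi(w)=\mathcal S_\psi(0)^*/6$.

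\begin{lemma}\label{integrable}
The family $\{U_\psi:\psi\in\mathscr C\}$ is uniformly integrable on $\T$. If $\psi_n\in\mathscr C$ converge locally uniformly to a M\"obius map, then $\|\Lambda_{\psi_n}\|\to0$.
\end{lemma}
\begin{proof}
For a Borel set $B\subset\T$, the integral of $|1+U_\psi|$ over $B$ with respect to arc length equals $\int_{\psi(B)}|\sigma|^{-2}|\mathrm{d}\sigma|$. By convexity, the part of $\Omega^\partial$ inside a disk of radius $R$ has length at most $2\pi R$. Summing over dyadic annuli, we see that $\{|\sigma|\geq R\}$ contributes at most $8\pi/R$.

For $R\geq1$ the convex domain $\Omega\cap R\D$ lies between $\frac12\D$ and $R\D$, so its chord-arc constant is bounded in terms of $R$. By Lavrentiev's theorem \cite[Section VII.4]{GM05}, arc length on its boundary is absolutely continuous with respect to harmonic measure at $0$, with a modulus depending only on $R$. The harmonic measure of $\psi(B)\cap R\D$ in this domain is at most that of $\psi(B)$ in $\Omega$, which is the normalized length of $B$. Since $|\sigma|\geq1/2$ on $\Omega^\partial$, uniform integrability follows.

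The functions $1+w\psi''/\psi'$ and $w\psi'/\psi$ have positive real part and equal $1$ at $0$, so their Taylor coefficients are bounded by $2$. Hence the $j$-th coefficient of $\log(1+U_\psi)=\log\psi'-2\log(\psi/w)$ is bounded by $6/j$. If $\psi_n$ tends to a M\"obius map $w/(1-bw)$, then each of these coefficients tends to $0$. So $\log(1+U_{\psi_n})\to0$ in $L^2(\T)$ and $U_{\psi_n}\to0$ in measure. Uniform integrability gives convergence in $L^1(\T)$, and \eqref{Lambda} applies.
\end{proof}

\begin{lemma}\label{schwarzian}
For every $b>0$ there is a $c>0$ with the following property. If $\psi\in\mathscr C$ satisfies $\|\Lambda_\psi\|\leq1/2$ and $|\Lambda_\psi(w)|\geq b$, then for each $\kappa>1$ some $2\times2$ matrix has $\|\gamma\|=\kappa$ and $\delta(\gamma)\leq\kappa-c/\kappa$ on $\psi(\D)$.
\end{lemma}
\begin{proof}
We may assume that $b\leq1/2$ and, after a rotation, that $\Lambda_\psi(w)\leq-b$. By \eqref{Lambda} and uniform integrability there is a $C>0$, depending only on $b$, such that
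\begin{align*}
|\Lambda_\psi(f-w)|\leq\frac b4+C\int_\T|f-w|^2\qquad(\|f\|\leq1).
\end{align*}
Put $r^2:=\min\{b/8,1/(6C)\}$ and $c:=r^2b/2$, and take the matrix from Lemma \ref{two}. Let $\|f\|\leq1$ and $X:=1-\re F_r(f)$. As $p_r\geq1/3$, \eqref{Fr} gives $\int_\T|f-w|^2\leq6X$. The Taylor coefficients of $\Phi(f)$ are bounded by $1$, so $|F_r(\Phi(f))^*-\Lambda_\psi(f)|\leq2r^2\leq b/4$. Therefore
\begin{align*}
\re\ell_1(f)\leq\kappa(1-X)+\frac{r^2}{\kappa}\Big(-\frac b2+6CX\Big)\leq\kappa-\frac c\kappa.
\end{align*}
Finally, $\|\ell_2\|\leq r^2/\kappa+\kappa(1/2+2r^2)\leq11\kappa/16\leq\kappa-c/\kappa$.
\end{proof}

\begin{proposition}\label{small}
For every $a_0>0$ there is a $c>0$ with the following property. If $\Omega$ is convex and $a_\Omega\geq a_0$, then for each $\kappa>1$ some $2\times2$ matrix has $\|\gamma\|=\kappa$ and $\delta(\gamma)\leq\kappa-c/\kappa$.
\end{proposition}
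\begin{proof}
Suppose that $\Omega_n$ is a counterexample for $c=1/n$. For $z\in\Omega_n$ let $G_n(z)$ be the norm of $\Lambda$ for a Riemann map centered at $z$, after normalization. In terms of a fixed Riemann map sending $\zeta$ to $z$, we have
\begin{align*}
G_n(z)=\sup_{\|f\|\leq1}(1-|\zeta|^2)|\Phi(f)'(\zeta)|.
\end{align*}
This function is continuous. It tends to $0$ at the boundary, because $\Phi$ is compact and $(1-|\zeta|^2)g'(\zeta)\to0$ for each $g$ in the disk algebra. Let $z_n$ be the center of a largest disk in $\Omega_n$ if $G_n\leq1/4$ at that point. Otherwise choose $z_n$ with $G_n(z_n)=1/4$. Normalize so that $z_n=0$ and $\Omega_n=\psi_n(\D)$ with $\psi_n\in\mathscr C$. Along a subsequence, the same alternative occurs for all $n$ and $\psi_n$ converges locally uniformly to a univalent map $\psi_\infty$.

We claim that $\psi_\infty$ is not a M\"obius map. In the second alternative this follows from Lemma \ref{integrable}. In the first, suppose that $\psi_\infty=w/(1-bw)$. The inradius $R_n$ of $\Omega_n$ is at most $1$ by Schwarz's lemma, and each compact subset of $\psi_\infty(\D)$ eventually lies in $\Omega_n$. Hence $b=0$ and $R_n\to1$. For $\varepsilon>0$, the interior of the convex hull of $\D\cup\{1+\varepsilon\}$ has conformal radius greater than $1$ at $0$. Since $\Omega_n$ is convex and has conformal radius $1$, we get $R_n\D\subset\Omega_n\subset(1+\varepsilon)\D$ for large $n$. So the perimeters tend to $2\pi$, and $\re(\sigma^*v(\sigma))\geq R_n$ shows that $v(\sigma)-\sigma\to0$ uniformly on $\Omega_n^\partial$. Thus the kernels in \eqref{kernel} tend to $1/(2\pi)$ uniformly on $\{|\sigma-z|\geq\varepsilon\}$, and the excluded part of the boundary has length at most $2\pi\varepsilon$. As the kernels are probability densities, their $L^1$ distance to $1/(2\pi)$ tends to $0$ uniformly in $z$. This gives $a_{\Omega_n}\to0$, which is impossible. The claim follows.

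Consequently, $\mathcal S_{\psi_\infty}(\zeta)\neq0$ for some $|\zeta|\leq1/10$. Cauchy's estimates give
\begin{align*}
G_n(\psi_n(\zeta))\leq G_n(0)+(1-|\zeta|)^{-2}-1\leq1/2.
\end{align*}
For the Riemann maps centered at $\psi_n(\zeta)$, the numbers $|\Lambda(w)|=(1-|\zeta|^2)^2|\mathcal S_{\psi_n}(\zeta)|/6$ have a positive limit. So Lemma \ref{schwarzian} contradicts the choice of $\Omega_n$.
\end{proof}

The two constructions together give the main theorem.

\begin{theorem}\label{main}
Let $\Omega$ be a smoothly bounded Jordan domain.
\begin{enumerate}
\item[(i)] If $a_\Omega\leq1$, in particular if $\Omega$ is convex, then
\begin{align*}
a_\Omega-\frac{140\,a_\Omega^2}{\sqrt d}\leq\rho_\Omega(d)\leq a_\Omega\qquad(d\geq2).
\end{align*}
\item[(ii)] There is an absolute constant $c>0$ such that $\rho_\Omega(d)\geq c\,a_\Omega$ whenever $\Omega$ is convex and $d\geq2$.
\item[(iii)] If $\Omega$ is convex and not a disk, then $\inf_{d\geq1}\rho_\Omega(d)>0$, even if only $2\times2$ matrices are allowed.
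\end{enumerate}
\end{theorem}
\begin{proof}
Write $a:=a_\Omega$. (i) The upper bound is Proposition \ref{upper}. Since $F_r$ annihilates constants, the matrices of Lemma \ref{two} satisfy $\delta(\gamma)\leq\kappa+r^2/\kappa$. Letting $r\to0$ gives $\kappa_\Omega(d)\geq d$, so $\rho_\Omega(d)\geq0$. Now let $0<t<a-140a^2/\sqrt d$ and $\kappa:=K(d,t)$. Then $\kappa>d$ and $\sqrt\kappa>140a$. Proposition \ref{large} yields a matrix with $\|\gamma\|=\kappa$ and $\delta(\gamma)\leq\kappa-t/\kappa=d$. Hence $\rho_\Omega(d)\geq t$.

(ii) If $a\leq1/200$, then (i) gives $\rho_\Omega(d)\geq a/2$. Otherwise let $c_0$ be the constant of Proposition \ref{small} for $a_0=1/200$. Taking $\kappa=K(d,c_0)$ gives $\rho_\Omega(d)\geq c_0\geq c_0a$.

(iii) We have $a>0$ by \cite{MMOR25}. Apply Proposition \ref{small} with $a_0=a$ in the same way.
\end{proof}

\begin{remark}
For $a_\Omega\leq1$, part (i) describes the analytic configuration constant in terms of matrices:
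\begin{align*}
a_\Omega=\lim_{d\to\infty}\rho_\Omega(d)=\sup_{\|\gamma\|>1}\|\gamma\|\big(\|\gamma\|-\delta(\gamma)\big).
\end{align*}
\end{remark}

\section{Applications to Known Spectral Constants}\label{applications}

\subsection{Von Neumann's Inequality and Okubo--Ando's Result}
In \cite{SV24} these two theorems are deduced from $\delta(\gamma)\leq1$ and $\delta(\gamma)\leq2$, respectively. Neither deduction extends to any other smoothly bounded convex domain.

\begin{corollary}\label{disks}
For a smoothly bounded convex domain $\Omega$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\Omega$ is a disk.
\item[(b)] Every matrix with $\delta(\gamma)\leq1$ satisfies $\|\gamma\|=1$.
\item[(c)] Every matrix with $\delta(\gamma)\leq2$ satisfies $\|\gamma\|\leq2$.
\end{enumerate}
Moreover, with an absolute constant $c'>0$,
\begin{align*}
\max\big\{2+c'a_\Omega,\ 1+\sqrt{1+a_\Omega}-50a_\Omega^2\big\}\leq\kappa_\Omega(2)\leq1+\sqrt{1+a_\Omega}.
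\end{align*}
\end{corollary}
\begin{proof}
A disk has $a_\Omega=0$, so (a) implies (b) and (c) by Proposition \ref{upper}. The converses follow from Theorem \ref{main}(iii). For the estimate, insert parts (i) and (ii) into $\kappa_\Omega(2)=1+\sqrt{1+\rho_\Omega(2)}$.
\end{proof}

\subsection{Ransford--Schwenninger's Example}
The antilinear map in \cite{RS18} acts on the spectrum as $f\mapsto-f^*$. The conjugate Cauchy transform is unital and cannot act in this way. However, $\delta(\gamma)$ only depends on $\Phi$ modulo constants, and in that sense the example can be imitated. For $0<q<1$ consider the \textit{Neumann oval}
\begin{align*}
\Omega_q:=\psi(\D),\qquad\psi(w):=\frac{w}{1+qw^2}.
\end{align*}
Its boundary is analytic, because $\psi$ is univalent for $|w|<q^{-1/2}$.

\begin{theorem}\label{ovals}
We have $a_{\Omega_q}=q$. Let $\kappa>1$ and $0<t<1$. For all $q$ sufficiently close to $1$ there is a $2\times2$ matrix whose functional calculus on $\Omega_q$ satisfies
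\begin{align*}
\|\gamma\|=\kappa,\qquad m(f_0,x_0)=-t,\qquad\delta(\gamma)=\kappa-\frac t\kappa,
\end{align*}
so that \eqref{SV} is an equality. In particular, $\kappa_{\Omega_q}(d)\to K(d,1)$ as $q\to1$ for every $d\geq1$. For $d=2$ the limit is $1+\sqrt2$.
\end{theorem}
\begin{proof}
Factoring $\psi(\zeta)-\psi(w)$ gives
\begin{align*}
\frac{\psi'(\zeta)}{\psi(\zeta)-\psi(w)}=\frac{1}{\zeta-w}-\frac{qw}{1-qw\zeta}-\frac{2q\zeta}{1+q\zeta^2}.
\end{align*}
Integrating against $\zeta^{-j}\dd\zeta/(2\pi i)$ over $\T$ shows that $\Phi(w^j)+q^jw^j$ is constant. By continuity, $\Phi(f)(w)+f(qw^*)^*$ is constant for every $f$. If $\|f\|\leq1$, then $f(q\D)$ lies in a closed disk of radius $q$ by the Schwarz--Pick lemma, and $f=w$ shows that this radius is optimal. So $a_{\Omega_q}=q$.

It also follows that $F_r(\Phi(f))^*=-qF_{qr}(f)$. Hence the matrix of Lemma \ref{two} has remainder $-qr^2$, and
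\begin{align}\label{densities}
\begin{split}
\ell_1(f)&=\int_\T fw^*\Big(\kappa p_r-\frac{qr^2}{\kappa}p_{qr}\Big),\\
\ell_2(f)&=-\int_\T fw^*\Big(\kappa qp_{qr}-\frac{r^2}{\kappa}p_r\Big).
\end{split}
\end{align}
Take $r^2=t/q$. As $q\to1$, both weights in parentheses converge uniformly to the strictly positive function $(\kappa-t/\kappa)p_{\sqrt t}$. Once they are positive, both norms are attained at $f=w$, and
\begin{align*}
\|\ell_2\|=\kappa q-\frac{r^2}{\kappa}<\kappa-\frac t\kappa=\|\ell_1\|.
\end{align*}
This gives $\delta(\gamma)$. For the limit, take $\kappa=K(d,t)$, let $t\to1$ and use Proposition \ref{upper}.
\end{proof}

The ovals are not convex for $q$ near $1$. For small $q$ they give an explicit instance of Corollary \ref{disks}.

\begin{example}
Let $q=1/6$. With $u:=qw^2$ we have
\begin{align*}
\re\Big(1+\frac{w\psi''}{\psi'}\Big)=\frac{(1-|u|^2)(1+|u|^2-6\re u)}{|1-u^2|^2}>0,
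\end{align*}
so $\Omega_q$ is convex. For $r^2=9/10$ and $\kappa=1+\sqrt{23/20}$, the matrix of Lemma \ref{two} is
\begin{align*}
M=\frac{20}{23}\begin{pmatrix}0&9/(10\kappa)\\ \kappa&0\end{pmatrix}.
\end{align*}
Since $p_r\geq1/19$, $p_{qr}\leq41/39$ and $\kappa^2>4$, the first weight in \eqref{densities} is positive. So $\|\ell_1\|=\kappa-3/(20\kappa)=2$, while $\|\ell_2\|\leq\kappa q+r^2/\kappa<1$. Therefore $\delta(\gamma)=2$ and $\|\gamma\|=\kappa>2.07$.
\end{example}

\begin{remark}
The supremum of $\kappa_\Omega(2)$ over convex $\Omega$ thus lies between $2.07$ and $1+\sqrt2$. We have not determined its value.
\end{remark}

\section{Relation to Numerical Ranges}\label{ranges}

By \cite{Jin26,LS26}, a matrix with $\|\gamma\|>2$ cannot have its numerical range in $\Omega$. We now examine the right-hand side of \eqref{SV} when $\Omega$ is convex and does contain $W(M)$. In this case, for $\|\gamma\|>1$, there is also the signed bound
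\begin{align}\label{signed}
\|\gamma\|\leq1+\sqrt{1-\re m(f_0,x_0)},
\end{align}
see \cite[Section 6]{SV25} and \cite[Remark 2]{LS26}. The remainder is non-negative for $2\times2$ matrices on the interior of their numerical range \cite{MMORR26}, and the existence of examples with negative real part is reported in \cite[Section 3]{LS26}. Together with Proposition \ref{upper}, the next result determines the possible values up to those of modulus $a_\Omega$.

\begin{theorem}\label{values}
Let $\Omega$ be a smoothly bounded convex domain and $m\in\C$ with $|m|<a_\Omega$. There is a matrix $M$ with $W(M)\subset\Omega$ and $\|\gamma\|>1$ all of whose extremal pairs have remainder $m$.
\end{theorem}
\begin{proof}
Take $\nu$ and the winding sequence $(f_n)$ from the proof of Lemma \ref{choice}, so that $\int\Phi(f_n)\dd\nu\to a_\Omega$. Choose $u_1,\dots,u_l\in\T$ such that $m$ is interior to the convex hull of the points $a_\Omega u_j$. Lemma \ref{winding} gives admissible pairs $(f_n,\mu_{n,j})$ with $f_n\mu_{n,j}\to u_j\nu$ weak*. Since $\Phi$ is compact, $\int\Phi(f_n)f_n\dd\mu_{n,j}\to a_\Omega u_j$. So for large $n$ some convex combination $\mu$ of the $\mu_{n,j}$ satisfies $\int\Phi(f_n)f_n\dd\mu=m$. Apply Proposition \ref{model} to $(f_n,\mu)$. As $W(N)$ is a compact subset of $\Omega$, the matrix $M:=SNS^{-1}$ works for $\kappa$ close to $1$.
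\end{proof}

For $0<q<1$ let $E_q$ be the interior of the ellipse $\{\zeta+q/\zeta:\zeta\in\T\}$.

\begin{corollary}
Among matrices with $\|\gamma\|>1$ on smoothly bounded convex domains containing their numerical range, the right-hand sides of \eqref{SV} and \eqref{signed} both have supremum $1+\sqrt2$.
\end{corollary}
\begin{proof}
Both are at most $1+\sqrt2$. On the boundary of $E_q$ we have $\sigma^*=q\sigma+(1-q^2)/\zeta$. As a function of $\sigma$, the last term extends holomorphically to the exterior and vanishes at infinity. So $\Phi(z)=qz$, and $a_{E_q}\geq q$. Take the matrix of Theorem \ref{values} for $m=-q^2$ and add the direct summand $\operatorname{diag}(2q,-2q)$. This preserves the inclusion $W(M)\subset E_q$, the norm of $\gamma$ and the extremal pairs. On the new summand, $\gamma_\Phi(z/(1+q))$ equals $\operatorname{diag}(2q,-2q)$, so $\delta(\gamma)\geq2q$. Now let $q\to1$.
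\end{proof}

It is noted in \cite[Remark 13]{SV24} that Crouzeix's conjecture would follow from \eqref{SV} if
\begin{align}\label{proposal}
\delta(\gamma)\leq2-\frac{|m(f_0,x_0)|}{2}
\end{align}
held for convex $\Omega\supset W(M)$. The preceding corollary refutes this with calculi of norm close to $1$. The inequality also fails arbitrarily near the $2\times2$ Jordan block, for which the constant $2$ is sharp.

\begin{theorem}
Let $M$ be a non-normal $2\times2$ matrix with distinct eigenvalues. Let $\Omega$ be the interior of $W(M)$, dilated about its center by a factor greater than $1$. If the factor is sufficiently close to $1$, then $\|\gamma\|>1$ and \eqref{proposal} fails for every extremal pair.
\end{theorem}
\begin{proof}
After an affine map and a unitary equivalence, we may consider $sM_q$ on $E_q$, where $s<1$ is close to $1$ and
\begin{align*}
M_q:=\begin{pmatrix}0&2q\\2&0\end{pmatrix}.
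\end{align*}
The eigenvalues of $M_q$ are $\pm z_0$ with $z_0:=2\sqrt q$. We use the classical series for the conformal map of an ellipse, as in \cite{Cro04}, and compute the remainder as in \cite{MMORR26}. Define polynomials by $P_j(\zeta+q/\zeta)=\zeta^j+q^j\zeta^{-j}$ and put
\begin{align*}
\varphi(z):=ze^{g(z)},\qquad g:=\sum_{n\geq1}\frac{(-q)^nP_{2n}}{n(1+q^{2n})}.
\end{align*}
On the boundary, $\re g=-\log|1+q\zeta^2|=-\log|z|$. So $\varphi$ is an odd conformal map of $E_q$ onto $\D$. Since $\varphi^*=1/\varphi$ on the boundary, we have $\Phi(\varphi)(z)=1/\varphi(z)-1/(\varphi'(0)z)$.

The matrix $\varphi(sM_q)$ is the matrix $T$ of Lemma \ref{two} with $r=\varphi(sz_0)$ and $\kappa=2r/z_0$. For $s=1$, and hence for $s$ near $1$, we have $\kappa>1$. Indeed, otherwise von Neumann's inequality would give $2=\|M_q\|\leq1+q$. Lemma \ref{two} now shows that the remainder $m$ and the distance satisfy
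\begin{align*}
m=1-e^{g(sz_0)-g(0)},\qquad\delta(\gamma)\geq\ell_1(w)=\kappa+\frac m\kappa.
\end{align*}
By continuity it suffices to prove that $2(\kappa+m/\kappa)+m>4$ for $s=1$.

The numbers $b_n:=2q^{2n}/(n(1+q^{2n}))$ are strictly decreasing, and $g(z_0)=\sum(-1)^nb_n$ and $g(0)=\sum b_n$. Hence $\kappa=2e^{g(z_0)}<2$ and
\begin{align*}
\frac{\kappa^2}{4(1-m)}=e^{g(z_0)+g(0)}>1.
\end{align*}
So $m>1-\kappa^2/4$, and therefore
\begin{align*}
2\Big(\kappa+\frac m\kappa\Big)+m-4>\frac{(2-\kappa)^3}{4\kappa}>0,
\end{align*}
as required.
\end{proof}

\begin{thebibliography}{MMORR26}

\bibitem[\AA CV26]{ACV26} P.~\AA hag, R.~Czy\.z, and J.~Virtanen. The complete Crouzeix conjecture in dimension three and the Clou\^atre--Ostermann--Ransford conjecture. arXiv:2608.27346, 2026.

\bibitem[AO26]{AO26} M.~A. Aouichaoui and R.~O'Loughlin. Sharp spectral constants for scaled $q$-numerical ranges. arXiv:2608.09866, 2026.

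\bibitem[BGG$^+$20]{BGG20} K.~Bickel, P.~Gorkin, A.~Greenbaum, T.~Ransford, F.~L. Schwenninger, and E.~Wegert. Crouzeix's conjecture and related problems. \textit{Comput. Methods Funct. Theory}, 20:701--728, 2020.

\bibitem[BOV26]{BOV26} C.~Badea, R.~O'Loughlin, and J.~Virtanen. On the abstract approach to spectral constants: a proof of the Clou\^atre--Ostermann--Ransford conjecture. arXiv:2609.03637, 2026.

\bibitem[CG26]{CG26} M.~Crouzeix and A.~Greenbaum. Update to: Spectral sets: numerical range and beyond. arXiv:2609.22460, 2026.

\bibitem[CGL18]{CGL18} T.~Caldwell, A.~Greenbaum, and K.~Li. Some extensions of the Crouzeix--Palencia result. \textit{SIAM J. Matrix Anal. Appl.}, 39:769--780, 2018.

\bibitem[COR23]{COR23} R.~Clou\^atre, M.~Ostermann, and T.~Ransford. An abstract approach to the Crouzeix conjecture. \textit{J. Operator Theory}, 90:209--221, 2023.

\bibitem[CP17]{CP17} M.~Crouzeix and C.~Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. \textit{SIAM J. Matrix Anal. Appl.}, 38:649--655, 2017.

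\bibitem[Cro04]{Cro04} M.~Crouzeix. Bounds for analytical functions of matrices. \textit{Integral Equations Operator Theory}, 48:461--477, 2004.

\bibitem[Gar07]{Gar07} J.~B. Garnett. \textit{Bounded Analytic Functions}. Springer, revised first edition, 2007.

\bibitem[GM05]{GM05} J.~B. Garnett and D.~E. Marshall. \textit{Harmonic Measure}. Cambridge University Press, 2005.

\bibitem[HM26]{HM26} M.~Hartz and J.~E. McCarthy. From Clou\^atre--Ostermann--Ransford to Okubo--Ando. arXiv:2606.02922, 2026.

\bibitem[Jin26]{Jin26} S.~Jin. The numerical range is a $2$-spectral set. Preprints.org, manuscript 202607.1919, 2026.

\bibitem[LS26]{LS26} E.~Lorist and F.~L. Schwenninger. A solution to Crouzeix's conjecture. arXiv:2608.03841, 2026.

\bibitem[MMOR25]{MMOR25} B.~Malman, J.~Mashreghi, R.~O'Loughlin, and T.~Ransford. Double-layer potentials, configuration constants, and applications to numerical ranges. \textit{Int. Math. Res. Not. IMRN}, (8):rnaf084, 2025.

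\bibitem[MMORR26]{MMORR26} J.~Mashreghi, A.~Moucha, R.~O'Loughlin, T.~Ransford, and O.~Roth. A Schwarz--Jack lemma, circularly symmetric domains and numerical ranges. \textit{J. Math. Anal. Appl.}, 563:130786, 2026.

\bibitem[OA75]{OA75} K.~Okubo and T.~Ando. Constants related to operators of class $C_\rho$. \textit{Manuscripta Math.}, 16:385--394, 1975.

\bibitem[Pom92]{Pom92} Ch.~Pommerenke. \textit{Boundary Behaviour of Conformal Maps}. Springer, 1992.

\bibitem[RS18]{RS18} T.~Ransford and F.~L. Schwenninger. Remarks on the Crouzeix--Palencia proof that the numerical range is a $(1+\sqrt2)$-spectral set. \textit{SIAM J. Matrix Anal. Appl.}, 39:342--345, 2018.

\bibitem[SV24]{SV24} F.~L. Schwenninger and J.~de Vries. On abstract spectral constants. In \textit{Operator and Matrix Theory, Function Spaces, and Applications}, volume 295 of \textit{Oper. Theory Adv. Appl.}, pages 335--350. Birkh\"auser, 2024. arXiv:2302.05389.

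\bibitem[SV25]{SV25} F.~L. Schwenninger and J.~de Vries. The double-layer potential for spectral constants revisited. \textit{Integral Equations Operator Theory}, 97:13, 2025.

\end{thebibliography}

\end{document}
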